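# Sharp thresholds and error exponents for bidirectional discrimination

Claude

*Autonomous unpublished manuscript*

## Summary

Bidirectional discrimination classifies by the sign of a product of two affine functions. It is known to become perfect as the dimension $d$ grows when the sample size $n$ is fixed, the subclusters are symmetric and balanced, and their distances are at least of order $d^{1/2}$. We determine when a product of $m$ affine functions can be learned, for any arrangement of boundedly many subclusters of comparable sizes and any relation between $n$ and $d$. The answer depends on one number, the margin $\Gamma_m$ with which $m$ hyperplanes separate suitably shrunken cluster centres. If $\Gamma_m\to\infty$, a bias-corrected rule is asymptotically perfect, assuming only second moments. If $\Gamma_m$ is bounded, every method based on $m$ hyperplanes fails, even for Gaussian data. For spherical Gaussian clusters whose centres have diameter comparable to their margin, the minimax error exponent is $\Gamma_m^2/2$, and the corrected rule attains it. In the original four-cluster model, it suffices that any one of the three distances be of larger order than $1+(d/n)^{1/4}$ when the covariance eigenvalues are bounded. No classifier can improve on this order.

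*Some key words:* Asymptotics; Bias correction; Classification; High-dimensional data; Minimax lower bound; Subcluster.

## 1. Introduction

A class made up of several subpopulations often cannot be separated from another class by one hyperplane. Huang et al. (2012) addressed this with bidirectional discrimination, which uses two hyperplanes and so provides two directions on which to plot the data. Their Theorem 1 treats four clusters at the vertices of a symmetric tetrahedron, with $d\to\infty$ and $n$ fixed as in Hall et al. (2005). It assumes bounded fourth moments, independent standardized coordinates, and equal cluster sizes and total variances within each class. Classification is then asymptotically perfect if the between-class distance exceeds a certain multiple of $d^{1/2}$, or if the within-class distances are at least of that order. Their Theorem 2 is an analogue for three clusters.

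Smaller distances suffice in related problems. With one cluster per class, bias-corrected linear rules succeed at distances of larger order than $d^{1/4}$ (Chan & Hall, 2009; Aoshima & Yata, 2014; Nakayama et al., 2017). For classes with subpopulations, Chen et al. (2016) proposed another combination of hyperplanes, while Roy et al. (2022) and Ghosh et al. (2024) studied distance-based rules.

The sharpest related results concern clustering. Giraud & Verzelen (2019), extending Royer (2017), recover sub-Gaussian clusters at separation of larger order than $1+(d/n)^{1/4}$. Ndaoud (2022) found the exact error exponent for two symmetric Gaussian clusters. Chen & Yang (2026) found the worst-case exponent for several spherical Gaussian clusters with comparable pairwise distances and growing sizes. These results are expressed through pairwise distances, and place no limit on the complexity of the decision boundary.

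We characterize, configuration by configuration, what can be achieved with a prescribed number of hyperplanes. Theorem 1 below gives a necessary and sufficient condition for perfect classification. Its sufficiency part needs no symmetry, equal sizes, independence of coordinates or moments beyond the second, and clusters of the same class may be arbitrarily close. Theorem 2 gives the exact error exponent. The upper bounds concern a corrected form of the bidirectional support vector machine; Proposition 2 shows that the uncorrected iteration can fail at all distances of smaller order than $d^{1/2}$.

The correction uses minimum trace factor analysis (Ledermann, 1940; Saunderson et al., 2012; Li & Shkolnik, 2024). Correcting the diagonal of a Gram matrix is an established idea in clustering (Royer, 2017), and our use of Grothendieck's inequality follows Guédon & Vershynin (2016). The main technical step for the upper bounds is that the minimum trace solution estimates the squared noise lengths accurately under second moments alone, wherever the centres lie. All proofs are in the Appendix.

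## 2. Deflated bidirectional discrimination framework

### 2·1. Review

The training data are $x_i\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$ $(i=1,\ldots,n)$. An $m$-directional rule predicts the sign of $f_1(x)\cdots f_m(x)$, where $f_j(x)=x^{\mathrm T}w_j+\beta_j$. Constant factors are allowed, and a zero product counts as an error. Linear rules have $m=1$ and bidirectional rules have $m=2$.

In its hard-margin form, the algorithm of Huang et al. (2012) alternates between two steps. It minimizes $\|w_2\|$ for fixed $f_1$, and $\|w_1\|$ for fixed $f_2$, subject to $y_if_1(x_i)f_2(x_i)\ge1$. Each resulting direction has the form

$$
w(a)=n^{-1}\sum_i a_ix_i ,
$$

where $a$ is a contrast, meaning that $\sum_i a_i=0$. The training score $x_i^{\mathrm T}w(a)$ contains $a_i/n$ times the squared length of the noise in $x_i$. The score of a new observation has no such term.

### 2·2. Deflated bidirectional discrimination

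To remove this term, choose $t\in\mathbb R^n$ to maximize $\sum_i t_i$ subject to

$$
q(a)^2=\|w(a)\|^2-n^{-2}\sum_i t_ia_i^2\ge0\quad\text{for every contrast }a. \tag{1}
$$

This is a semidefinite program with no tuning parameter. A maximizer exists for $n\ge3$, since $t=0$ is feasible and (1) implies $t_i+t_{i'}\le\|x_i-x_{i'}\|^2$ for $i\ne i'$. Define the deflated scores

$$
g_i(a,\beta)=x_i^{\mathrm T}w(a)+\beta-a_it_i/n .
$$

Fix $0<\delta<1$ and $c\ge0$. Contrasts $a_1,\ldots,a_m$ and intercepts $\beta_1,\ldots,\beta_m$ are called feasible if, for some array of signs $s_{ij}$,

$$
\prod_{j=1}^m s_{ij}=y_i\quad(i=1,\ldots,n),\qquad
\frac1n\sum_{i,j}\{1-s_{ij}g_i(a_j,\beta_j)\}_+\le\delta . \tag{2}
$$

Put $N(a)=\|a\|_\infty+c\,q(a)$, and let $\hat N$ be the minimum of $\max_jN(a_j)$ over feasible points. The deflated rule solves

$$
\min\ \max_j\|w(a_j)\|\quad\text{subject to (2) and }\max_jN(a_j)\le\hat N/\delta, \tag{3}
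$$

and uses the factors $f_j(x)=x^{\mathrm T}w(a_j)+\beta_j$. Ties are broken arbitrarily, and a constant rule is returned if nothing is feasible. The output is an ordinary $m$-directional rule, with the usual loadings and projections.

### 2·3. Candidate sign arrays

For a given sign array, both minimizations are second-order cone programs. When $n$ is small, all arrays can be examined. For larger $n$ we construct a short list, using a lower bound $\rho$ on the cluster proportions.

Let $X=(x_1,\ldots,x_n)$, let $J$ be the $n\times n$ centring matrix, and put $G=J\{X^{\mathrm T}X-\mathrm{diag}(t)\}J$. Let $Z$ maximize $\mathrm{tr}(GZ)$ over positive semidefinite matrices with unit row sums and entries in $[0,1/(\rho n)]$. This is a variant of the relaxation of Peng & Wei (2007). Measure the distance between observations $i$ and $i'$ by $q\{n(Z_i-Z_{i'})\}$, where $Z_i$ is the $i$th column.

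To form a candidate array, select at most $1/\rho$ observations as representatives and give each a vector of $m-1$ signs. Every observation copies the signs of its nearest representative, and its last sign is determined by (2). There are $O(n^{1/\rho})$ candidates.

## 3. High-dimensional asymptotics

### 3·1. General case

There are $K$ clusters, each belonging to one class, and both classes are present. Observation $i$ comes from cluster $k(i)$. The memberships are nonrandom and unknown. Limits are taken as $d\to\infty$, and everything except $m$ and $\rho$ may depend on $d$. In particular, $n$ may be fixed or may grow at any rate.

*Assumption* 1. The vectors $\varepsilon_i=x_i-\mu_{k(i)}$ are independent, with mean zero and covariance $\Sigma_{k(i)}$. A new observation from cluster $k$ is independent of them, with mean $\mu_k$ and covariance $\Sigma_k$. Not all $\Sigma_k$ vanish.

*Assumption* 2. The cluster sizes satisfy $n_k\ge\max(3,\rho n)$ for a constant $\rho>0$.

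Write $\mathrm{err}$ for the largest of the $K$ misclassification probabilities of a new observation, conditional on the training data.

Given points $z_1,\ldots,z_K$ carrying the class labels of the clusters, consider the $m$-directional rules that classify them all correctly. The margin of such a rule is the least distance from a point to one of its hyperplanes. Let $\mathrm{mar}_m(z)$ be the largest possible margin, or zero if there is no such rule. Put

$$
\gamma=\mathrm{mar}_m(\mu),\qquad R=\max_{k,k'}\|\mu_k-\mu_{k'}\|.
$$

We call the configuration regular if $\gamma>0$ and $R=O(\gamma)$.

With $\|\cdot\|$ denoting the operator norm for matrices, define

$$
\lambda=\max_k\|\Sigma_k\|,\qquad \kappa=n^{-1}\max_k\mathrm{tr}(\Sigma_k^2),\qquad \eta=\lambda+\kappa^{1/2}.
$$

Let $\bar\mu$ and $S$ be the mean and covariance matrix of the centres under the weights $n_k/n$. The shrunken centres and the effective margin are

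$$
\nu_k=B^{1/2}(\mu_k-\bar\mu),\qquad B=S(\lambda S+\kappa I)^{-1},\qquad \Gamma_m=\mathrm{mar}_m(\nu). \tag{4}
$$

The matrix $B$ has the form familiar from empirical Bayes estimation of several mean vectors (Efron & Morris, 1972). We show in the Appendix that

$$
\rho^{1/2}h(\gamma)\le\Gamma_m\le h(R)/2,\qquad h(u)=u^2/(\lambda u^2+\kappa)^{1/2}. \tag{5}
$$

For regular configurations, therefore, $\Gamma_m\to\infty$ if and only if $\gamma^2/\eta\to\infty$.

The lower bounds concern the spherical Gaussian model, in which cluster $k$ has law $N(\mu_k,\sigma^2I)$. There $\lambda=\sigma^2$ and $\kappa=\sigma^4d/n$. For an orthogonal matrix $O$, a subscript $O$ indicates that $\mu_k$ is replaced by $\bar\mu+O(\mu_k-\bar\mu)$, which leaves $\Gamma_m$ unchanged. A method covered by the lower bounds may know $\sigma$, the memberships and the unrotated centres. Only $O$ is hidden.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

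(i) *Let $\Gamma_m\to\infty$, $\delta\le\rho/2$ and $\delta\Gamma_m\to\infty$. Take $c\asymp\lambda^{1/2}/\eta$; if the configuration is regular, $c=0$ may be used instead. Then the deflated rule satisfies*

$$
\mathrm{err}=O_p\{(\delta\Gamma_m)^{-2}\}.
$$

(ii) *In the spherical Gaussian model with $\Gamma_m$ bounded, every method that outputs an $m$-directional rule satisfies*

$$
\liminf_{d\to\infty}\ \sup_O E_O(\mathrm{err})>0 .
$$

*If the configuration is also regular, this holds for classifiers of any form.*

Part (ii) applies along subsequences. Thus $\Gamma_m\to\infty$ is necessary and sufficient for perfect $m$-directional classification of spherical Gaussian clusters of unknown orientation, and the same condition is sufficient for all distributions with finite covariances. For regular configurations, the choice $c=0$, $\delta=\rho/2$ requires knowledge of $\rho$ only. When $n$ is fixed, $\rho=3/n$ is always valid.

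**Theorem 2.** *Consider the spherical Gaussian model under Assumption 2, with a regular configuration and $\Gamma_m\to\infty$.*

(i) *If $c=0$, $\delta\to0$ and $\delta\Gamma_m\to\infty$, the deflated rule satisfies*

$$
\mathrm{err}\le\exp[-\{1-o_p(1)\}\Gamma_m^2/2].
$$

(ii) *For every method that outputs an $m$-directional rule and every constant $A>1$,*

$$
\sup_O\ \mathrm{pr}_O\{\mathrm{err}\ge\exp(-A\Gamma_m^2/2)\}\to1 .
$$

The optimal exponent is therefore $\Gamma_m^2/2$, and it is the same whether or not the subcluster labels are known.

The next result shows that, for regular configurations, two semidefinite programs and polynomially many cone programs suffice.

**Proposition 1.** *For regular configurations and $c=0$, Theorems 1(i) and 2(i) remain true when both minimizations in § 2·2 are restricted to the candidate arrays of § 2·3.*

The deflation cannot simply be omitted.

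**Proposition 2.** *Consider the spherical Gaussian model with $n$ fixed and odd and $R=o(\sigma d^{1/2})$. Start the iteration of § 2·1 from the hard-margin support vector machine for any split of the sample into two nonempty groups, possibly chosen from the data. Then $\mathrm{err}\to1$ in probability.*

Our results have some limits. We require three observations per cluster, a restriction that Huang et al. (2012) do not state. For irregular configurations, $c$ must have the right order, and we obtain the threshold but not the exponent. The exponent refers to the conditional error, in probability. Particular nonspherical models may allow classification when $\Gamma_m$ is bounded.

### 3·2. Four clusters case

In the model of Huang et al. (2012, § 4·1), the positive centres are $(\pm l_+/2,0,l_0/2)$ and the negative centres are $(0,\pm l_-/2,-l_0/2)$, in some three-dimensional subspace. Let $l=\max(l_0,l_+,l_-)>0$. With the convention $0/0=0$,

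$$
\mathrm{mar}_1(\mu)=\frac{l_0}{2},\qquad
\mathrm{mar}_2(\mu)=\frac12\max\left\{l_0,\ \frac{l_+l_-}{(l_+^2+l_-^2)^{1/2}},\ \psi(l_+,l_0),\ \psi(l_-,l_0)\right\}, \tag{6}
$$

where

$$
\psi(u,v)=\begin{cases}(u^2/4+v^2)^{1/2},&v\le u/2,\\ uv\,(u^2/4+v^2)^{-1/2},&v>u/2.\end{cases}
$$

Since $\psi(u,v)\ge u/2$, we have $l\le R\le4\,\mathrm{mar}_2(\mu)$. The configuration is thus regular for $m=2$, whatever the relative sizes of the three distances.

**Corollary 1.** *For these centres, under Assumptions 1 and 2:*

(i) *if $l^2/\eta\to\infty$, the deflated bidirectional rule with $c=0$ and $\delta=\rho/2$ has $\mathrm{err}\to0$ in probability;*

(ii) *if $l^2/\eta$ is bounded in the spherical Gaussian model, every classifier has $\liminf\sup_OE_O(\mathrm{err})>0$;*

(iii) *if the classes, of sizes $n_+$ and $n_-$, are each divided equally between their two clusters, then $\Gamma_1$ and $\Gamma_2$ are given by (6) with $l_\pm$ and $l_0$ replaced by*

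$$
L_\pm=\frac{l_\pm^2}{(\lambda l_\pm^2+4\kappa n/n_\pm)^{1/2}},\qquad
L_0=\frac{l_0^2}{\{\lambda l_0^2+\kappa n(n_+^{-1}+n_-^{-1})\}^{1/2}} .
$$

The eigenvalue assumptions of Huang et al. (2012) give $\eta=o(d)$, and either condition in their Theorem 1(ii) forces $\liminf l^2/d>0$. Part (i) therefore covers all their cases with $n_k\ge3$.

Now let $n$ be fixed, let the eigenvalues be bounded, and write $l_0\asymp d^{\alpha_0}$ and $l_\pm\asymp d^{\alpha_\pm}$. Their conditions require exponents of at least $1/2$, whereas part (i) requires only

$$
\max(\alpha_0,\alpha_+,\alpha_-)>1/4 .
$$

For Gaussian clusters with covariance $I$, balanced as in part (iii), two hyperplanes can succeed while every linear method fails exactly when $\alpha_0\le1/4<\max(\alpha_+,\alpha_-)$.

When $l_+=l_-=0$, the Gaussian value $\Gamma_1=L_0/2$ agrees with the pairwise effective signal of Chen & Yang (2026). In general the whole arrangement matters. For example, take $\sigma=1$, $l_0=0$, $l_\pm=l$ and four equal cluster sizes. Then $\Gamma_2^2=l^4/\{8(l^2+8d/n)\}$, while their squared pairwise signal is $l^4/\{8(l^2+16d/n)\}$. The ratio tends to two when $l^2=o(d/n)$. This is consistent with their lower bound, which is a worst case over arrangements.

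### 3·3. Three clusters case

The second model of Huang et al. (2012) has a single negative cluster and corresponds to $l_-=0$. Corollary 1 holds with the same proof. The condition $\lim l_+^2/d>8\sigma_+^2/n_+$ of their Theorem 2, where $\sigma_+^2$ is the limiting average variance in a positive cluster, is replaced by $l_+^2/\eta\to\infty$.

If the two positive clusters have equal sizes, then

$$
\Gamma_1=L_0/2,\qquad\Gamma_2=\max\{L_0,\psi(L_+,L_0)\}/2 .
$$

A second hyperplane strictly increases the effective margin if and only if $3L_+^2>4L_0^2$.

## Appendix

### A·1. Notation and standard facts

Write $\Gamma=\Gamma_m$, and note that $K\le1/\rho$. Let $P$ be the orthogonal projection onto the range of $S$. Inverses of $S$ and $B$ are taken on this range. Put $u_k=S^{-1/2}(\mu_k-\bar\mu)$. Since $n^{-1}\sum_iu_{k(i)}u_{k(i)}^{\mathrm T}=P$, we have $\|u_k\|^2\le n/n_k\le1/\rho$.

For a square matrix $M$, let $\|M\|_\square=\max\{a^{\mathrm T}Ma':\|a\|_\infty,\|a'\|_\infty\le1\}$. We use three standard facts.

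First, Grothendieck's inequality gives $|\mathrm{tr}(MZ)|\le2\|M\|_\square$ for every positive semidefinite $Z$ with diagonal entries at most one; see Guédon & Vershynin (2016).

Second, let $\xi_i$ be independent integrable random vectors, $\mathcal T$ a bounded set, and $\tau_i$ independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991, Ch. 4 and 6) give

$$
E\sup_{v\in\mathcal T}\sum_i|v^{\mathrm T}\xi_i|\le\sup_{v\in\mathcal T}\sum_iE|v^{\mathrm T}\xi_i|+2E\sup_{v\in\mathcal T}v^{\mathrm T}\sum_i\tau_i\xi_i . \tag{A1}
$$

Third, suppose that points $z_k$ with nonconstant signs $s_k$ have largest linear margin $u>0$. Support vector machine duality gives $\omega$, $\beta$ and coefficients $\vartheta_k$ such that

$$
\omega=\sum_k\vartheta_kz_k,\qquad\sum_k|\vartheta_k|=\|\omega\|^2=u^{-2},\qquad s_k(\omega^{\mathrm T}z_k+\beta)\ge1 . \tag{A2}
$$

For constant signs we take $\omega=0$ and $\beta=\pm1$.

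The quantity $\mathrm{mar}_m(z)$ is a maximum over the $K\times m$ sign arrays whose row products are the class labels. The value of an array is the smallest linear margin among its nonconstant columns. The margin is at most half the diameter, and it changes by at most $u$ if every point moves by at most $u$. Pulling back hyperplanes shows that $\mathrm{mar}_m(Vz)\le\|V\|\,\mathrm{mar}_m(z)$ for every linear map $V$.

*Proof of* (5). Since $\|S\|\le R^2$, the diameter of the $\nu_k$ is at most $h(R)$. This gives the upper bound.

For the lower bound, assume $\gamma>0$. Apply (A2) to the points $\mu_k-\bar\mu$ and each column of an array attaining $\gamma$. For the resulting $\omega$, the vector $B^{-1/2}\omega$ gives the same scores at the points $\nu_k$, and

$$
\|B^{-1/2}\omega\|^2=\lambda\|\omega\|^2+\kappa\Big\|\sum_k\vartheta_ku_k\Big\|^2\le\frac{\lambda}{\gamma^2}+\frac{\kappa}{\rho\gamma^4}\le\frac1{\rho h(\gamma)^2}.\qquad\square
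$$

For regular configurations with $\Gamma\to\infty$, it follows that

$$
\Gamma\asymp\min(\gamma/\lambda^{1/2},\ \gamma^2/\kappa^{1/2}),\qquad \lambda^{1/2}R+\eta=O(\gamma^2/\Gamma). \tag{A3}
$$

### A·2. Accuracy of the deflation

Let $H_{ii'}=\varepsilon_i^{\mathrm T}\varepsilon_{i'}$ for $i\ne i'$ and $H_{ii}=0$. Put $p^2=n^{-1}\sum_i\|P\varepsilon_i\|^2$. Then $E(p^2)\le K\lambda$ and $E(H_{ii'}^2)\le n\kappa$, because $\mathrm{tr}(\Sigma_k\Sigma_{k'})\le n\kappa$.

**Lemma 1.** *For each $k$,*

$$
E\sup_{\|a\|_\infty\le1}\Big\|\Sigma_k^{1/2}\sum_ia_i\varepsilon_i\Big\|\le2n\eta .
$$

*Moreover, $E\|H\|_\square\le16n^2\eta$.*

*Proof.* The supremum equals $\sup_{\|v\|\le1}\sum_i|v^{\mathrm T}\Sigma_k^{1/2}\varepsilon_i|$. Each summand has mean at most $\lambda$, and $E\|\Sigma_k^{1/2}\sum_i\tau_i\varepsilon_i\|^2\le n^2\kappa$. The first claim follows from (A1).

For a subset $\mathcal I$ of the indices, let $H^{\mathcal I}$ retain only the entries with $i\in\mathcal I$ and $i'\notin\mathcal I$. Averaging $H^{\mathcal I}$ over all subsets gives $H/4$, so it suffices to show that $E\|H^{\mathcal I}\|_\square\le4n^2\eta$.

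With $v_a=\sum_{i\in\mathcal I}a_i\varepsilon_i$, this norm is $\sup_{\|a\|_\infty\le 1}\sum_{i'\notin\mathcal I}|v_a^{\mathrm T}\varepsilon_{i'}|$. Applying (A1) conditionally on the noise indexed by $\mathcal I$ bounds its expectation by

$$
\sum_{i'\notin\mathcal I}E\sup_a\|\Sigma_{k(i')}^{1/2}v_a\|+2\sum_{i\in\mathcal I}E\Big|\varepsilon_i^{\mathrm T}\sum_{i'\notin\mathcal I}\tau_{i'}\varepsilon_{i'}\Big|\le2n^2\eta+2n^2\kappa^{1/2}.\qquad\square
$$

**Lemma 2.** *The errors $e_i=t_i-\|\varepsilon_i\|^2$ satisfy $E\sum_i|e_i|\le(102+3K)n^2\eta$.*

*Proof.* By semidefinite duality, the minimum of $\sum_ir_i$ subject to $H+\mathrm{diag}(r)\succeq0$ equals the maximum of $-\mathrm{tr}(HZ)$ over correlation matrices $Z$. Both problems are strictly feasible. Hence there is such an $r$ with $\sum_ir_i\le2\|H\|_\square$.

For a contrast $a$, the vector $\sum_ia_i\mu_{k(i)}$ lies in the range of $P$. Thus

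$$
\Big\|\sum_ia_ix_i\Big\|^2\ge\Big\|(I-P)\sum_ia_i\varepsilon_i\Big\|^2\ge\sum_ia_i^2\|\varepsilon_i\|^2+a^{\mathrm T}Ha-np^2\|a\|^2 .
$$

The vector with entries $\|\varepsilon_i\|^2-r_i-np^2$ therefore satisfies (1). By the maximality of $t$,

$$
\sum_ie_i\ge-2\|H\|_\square-n^2p^2 . \tag{A4}
$$

For distinct $i,i'$ in one cluster, (1) gives $e_i+e_{i'}\le-2H_{ii'}$, so that

$$
|e_i+e_{i'}|\le4|H_{ii'}|-e_i-e_{i'} .
$$

For three distinct indices in one cluster,

$$
2|e_i|\le|e_i+e_{i'}|+|e_i+e_{i''}|+|e_{i'}+e_{i''}| .
$$

Let $\bar H_k$ be the average of $|H_{ii'}|$ over distinct pairs in cluster $k$. Average the last inequality over triples in cluster $k$, multiply by $n_k$, and sum over $k$. This yields

$$
\sum_i|e_i|\le6\sum_kn_k\bar H_k-3\sum_ie_i .
$$

Now use (A4), Lemma 1 and $E(\bar H_k)\le(n\kappa)^{1/2}\le n\eta$. $\square$

For a contrast $a$, put

$$
\theta(a)=n^{-1}\sum_ia_i\mu_{k(i)},\qquad D(a)=\lambda^{1/2}\|\theta(a)\|+\eta\|a\|_\infty .
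$$

Note that $\|\theta(a)\|\le R\|a\|_\infty$.

**Lemma 3.** *Let $f(x)=x^{\mathrm T}w(a)+\beta$. With $O_p$ factors that do not depend on the contrast $a$ or on $\beta$,*

$$
n^{-1}\sum_i|g_i(a,\beta)-f(\mu_{k(i)})|+\max_k\|\Sigma_k^{1/2}w(a)\|\le O_p(1)D(a), \tag{A5}
$$

$$
\big|q(a)-\|\theta(a)\|\big|\le O_p(\eta^{1/2})\|a\|_\infty . \tag{A6}
$$

*Proof.* Let $W=n^{-2}(\|H\|_\square+\sum_i|e_i|)$, which is $O_p(\eta)$ by Lemmas 1 and 2. Writing $\theta=\theta(a)$, we have

$$
g_i(a,\beta)-f(\mu_{k(i)})=\theta^{\mathrm T}P\varepsilon_i+\{(Ha)_i-a_ie_i\}/n .
$$

The average absolute value is at most $p\|\theta\|+W\|a\|_\infty$. The second term in (A5) is bounded using $w(a)=\theta+n^{-1}\sum_ia_i\varepsilon_i$ and Lemma 1.

Expanding the square in (1) gives

$$
\big|q(a)^2-\|\theta\|^2\big|\le2p\|\theta\|\|a\|_\infty+W\|a\|_\infty^2 .
$$

The sum $q(a)+\|\theta\|$ is at least $\|\theta\|$ and at least $|q(a)-\|\theta\||$. Hence $|q(a)-\|\theta\||\le(2p+W^{1/2})\|a\|_\infty$. $\square$

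### A·3. Upper bounds

Assume that $\Gamma\to\infty$, and fix a sign array $(s^*_{kj})$ attaining $\Gamma$.

**Lemma 4.** *There are contrasts $a_j^*$ and functions $f_j^*(x)=x^{\mathrm T}w(a_j^*)+\beta_j^*$ such that, for all $j$ and $k$,*

$$
D(a_j^*)=O_p(\Gamma^{-1}),\qquad s^*_{kj}f_j^*(\mu_k)\ge1-O_p(\Gamma^{-1}).
$$

*For regular configurations, the $a_j^*$ can be chosen nonrandom, with*

$$
\|a_j^*\|_\infty=O(\gamma^{-2}),\qquad\lambda\|\theta(a_j^*)\|^2+\kappa\|a_j^*\|^2/n\le\Gamma^{-2}. \tag{A7}
$$

*Proof.* Fix $j$. A constant column is handled by $a_j^*=0$ and $\beta_j^*=\pm1$. Otherwise apply (A2) to the $\nu_k$, obtaining $\omega$, $\vartheta_k$ and an intercept $\beta^0$. Put

$$
b=(\lambda S+\kappa I)^{-1/2}\omega=B\sum_k\vartheta_ku_k,\qquad\phi_j(x)=(S^{1/2}b)^{\mathrm T}(x-\bar\mu)+\beta^0 .
$$

Then $s^*_{kj}\phi_j(\mu_k)\ge1$. Since $\|B\|\le1/\lambda$,

$$
\lambda\|S^{1/2}b\|^2+\kappa\|b\|^2\le\Gamma^{-2},\qquad\lambda\|b\|\le\rho^{-1/2}\Gamma^{-2}. \tag{A8}
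$$

In particular, $\eta\|b\|=O(\Gamma^{-1})$.

For $b'$ in the range of $S$, the contrast with entries $a_i=u_{k(i)}^{\mathrm T}b'$ satisfies

$$
\|a\|^2/n=\|b'\|^2,\quad\|a\|_\infty\le\rho^{-1/2}\|b'\|,\quad\theta(a)=S^{1/2}b',\quad Pw(a)=(S^{1/2}+F)b'.
$$

Here $F=n^{-1}\sum_iP\varepsilon_iu_{k(i)}^{\mathrm T}$, and $E\|F\|^2\le K^2\lambda/n$. With the intercept $\beta^0-\bar\mu^{\mathrm T}w(a)$, the corresponding affine function differs from $\phi_j$ at $\mu_k$ by

$$
\{S^{1/2}(b'-b)+Fb'\}^{\mathrm T}(\mu_k-\bar\mu). \tag{A9}
$$

In the regular case take $b'=b$. By (A3) and (A8), $\|b\|=O(\gamma^{-2})$. So (A9) is $O_p(\lambda^{1/2}R/\gamma^2)=O_p(\Gamma^{-1})$, and all the claims follow.

In general $R$ may be too large for this choice. Let $P_1$ project onto the eigenspaces of $S^{1/2}$ with eigenvalues above $2\|F\|$. On the range of $P_1$, the map $P_1(S^{1/2}+F)$ has all singular values above $\|F\|$. The equation

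$$
P_1(S^{1/2}+F)\Delta=-P_1Fb
$$

thus has a solution in that range with $\|\Delta\|\le\|b\|$. Take $b'=b+\Delta$.

The vector in braces in (A9) is now $(P-P_1)Fb'$. Since $\mu_k-\bar\mu=S^{1/2}u_k$, the absolute value of (A9) is at most $4\rho^{-1/2}\|F\|^2\|b\|=O_p(\Gamma^{-2})$. Finally, $S^{1/2}\Delta=-P_1Fb'$, so (A8) gives $D(a)=O_p(\Gamma^{-1})$. $\square$

*Proof of Theorem* 1(i). Use the point of Lemma 4 with $s_{ij}=s^*_{k(i)j}$. By (A5), its average loss in (2) is $O_p(\Gamma^{-1})=o_p(\delta)$. It is therefore feasible with probability tending to one, and then $\hat N\le\max_jN(a_j^*)$.

We claim that, uniformly over feasible points with $\max_jN(a_j)\le\hat N/\delta$,

$$
\max_jD(a_j)=O_p\{(\delta\Gamma)^{-1}\}. \tag{A10}
$$

If $c\asymp\lambda^{1/2}/\eta$, then (A6) and $\lambda\le\eta$ show that $D(a)$ and $\eta N(a)$ are each at most $O_p(1)$ times the other. This gives (A10). In the regular case with $c=0$, use $D(a)\le(\lambda^{1/2}R+\eta)\|a\|_\infty$ together with (A3) and (A7).

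For any such point, (2), (A5) and (A10) give

$$
n^{-1}\sum_{i,j}\{1-s_{ij}f_j(\mu_{k(i)})\}_+\le\delta+o_p(1).
$$

Each cluster $k$ thus contains an index $i$ for which

$$
s_{ij}f_j(\mu_k)\ge1-\delta/\rho-o_p(1)\qquad(j=1,\ldots,m). \tag{A11}
$$

Recall that $\prod_js_{ij}=y_i$ and $\delta\le\rho/2$. With probability tending to one, every centre is therefore correctly classified and $|f_j(\mu_k)|\ge1/3$ for all $j,k$.

A new observation $x$ from cluster $k$ can then be misclassified only if $|w(a_j)^{\mathrm T}(x-\mu_k)|\ge1/3$ for some $j$. Chebyshev's inequality, (A5) and (A10) complete the proof. $\square$

*Proof of Theorem* 2(i). Apply (A11) to a feasible point attaining $\hat N$. With probability tending to one, some factor differs by at least $2/3$ between two centres of opposite classes. Since $\|Pw(a)\|\le(R+p)\|a\|_\infty$, this gives $2/3\le R(R+p)\hat N$.

By (A3), $p=o_p(R)$, so $\hat N\ge1/(2R^2)$ with probability tending to one. As $\delta\to0$ and $R=O(\gamma)$, (A7) shows that the point of Lemma 4 satisfies all the constraints of (3) with probability tending to one.

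The vector $w(a_j^*)$ is Gaussian with mean $\theta(a_j^*)$ and covariance $\sigma^2n^{-2}\|a_j^*\|^2I$. By (A7), $E\{\sigma^2\|w(a_j^*)\|^2\}\le\Gamma^{-2}$. The squared length of a spherical Gaussian vector has variance at most $2/d$ times its squared expectation. Hence the solution of (3) satisfies

$$
\sigma\max_j\|w(a_j)\|\le\{1+o_p(1)\}/\Gamma .
$$

By (A11), it classifies the centres correctly with $|f_j(\mu_k)|\ge1-o_p(1)$. A Gaussian tail bound for each of the $m$ factors proves the result. $\square$

*Proof of Proposition* 1. The two preceding proofs apply unchanged once the point of Lemma 4 is shown to be feasible with a candidate array.

Let $M$ be the Gram matrix of the vectors $\mu_{k(i)}-\bar\mu$. Expanding $G$ and using Lemmas 1 and 2 and (A3) gives

$$
\|G-M\|_\square\le4\Big(\|H\|_\square+\sum_i|e_i|\Big)+8n^2Rp=O_p(n^2\gamma^2/\Gamma).
$$

The matrix $Z^0$ that averages within clusters satisfies the constraints in § 2·3, and $\mathrm{tr}(MZ^0)=\mathrm{tr}(M)$. Optimality of $Z$ and Grothendieck's inequality give

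$$
\frac12\sum_{i,i'}Z_{ii'}\|\mu_{k(i)}-\mu_{k(i')}\|^2=\mathrm{tr}\{M(Z^0-Z)\}\le\frac{4\|G-M\|_\square}{\rho n}.
$$

By Jensen's inequality, the points $\tilde\mu_i=\sum_{i'}Z_{ii'}\mu_{k(i')}$ satisfy

$$
n^{-1}\sum_i\|\tilde\mu_i-\mu_{k(i)}\|^2=O_p(\gamma^2/\Gamma).
$$

By (A6), the distance defined in § 2·3 equals $\|\tilde\mu_i-\tilde\mu_{i'}\|+o_p(\gamma)$, uniformly in $i,i'$.

The functions $\phi_j$ in the proof of Lemma 4 have gradients of length $O(1/\gamma)$. Centres with different rows of $s^*$ are therefore at least $c_0\gamma$ apart, for a constant $c_0>0$. Each nonconstant $\phi_j$ takes both signs on the centres, so we also have $f_j^*(\mu_k)=O_p(1)$.

Call $i$ good if $\|\tilde\mu_i-\mu_{k(i)}\|\le c_0\gamma/5$. The remaining indices form a fraction $O_p(1/\Gamma)$ of the sample. With probability tending to one, we can select a good representative from every cluster and give it the first $m-1$ signs of its row of $s^*$.

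For a good index, the centre of its nearest representative is within $4c_0\gamma/5+o_p(\gamma)$ of its own centre. It therefore receives its own row of $s^*$. The other indices add only $O_p(1/\Gamma)=o_p(\delta)$ to the loss in (2). $\square$

### A·4. Lower bounds

Rescale and translate so that $\sigma=1$ and $\bar\mu=0$. Give $O$ the uniform distribution; it suffices to prove the bounds on average over $O$. If all centres coincide there is nothing to prove, so let $r\ge1$ be the rank of $S$.

Use coordinates on the range of $S$. The rotated centres are then $Uv_k$, where $v_k\in\mathbb R^r$ is known and $U$ is uniform among $d\times r$ matrices with orthonormal columns. Put $T=(nS)^{1/2}$ and

$$
Y=\sum_ix_iv_{k(i)}^{\mathrm T}T^{-1}=UT+\Xi .
$$

The entries of $\Xi$ are independent standard normal variables, independent of $U$. Let $\Pi$ project onto the column space of $Y$.

The likelihood of $U$ is proportional to $\exp\{\mathrm{tr}(U^{\mathrm T}YT)\}$. Its posterior law is therefore invariant under all orthogonal maps that fix the columns of $Y$.

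**Lemma 5.** *There is a random matrix $V$ with $\|V\|\le1+o_p(1)$ such that $\|\Pi Uv_k-V\nu_k\|=O_p(1)$. For any $d\times m$ matrix $Q$ with orthonormal columns that is computed from the training data, $\|Q^{\mathrm T}(I-\Pi)Uv_k\|=O_p(1)$.*

*Proof.* Let $\Lambda=(T^2+dI)^{1/2}$ and $V_0=Y\Lambda^{-1}$, so that $\nu_k=\Lambda^{-1}Tv_k$. We have $U^{\mathrm T}\Xi=O_p(1)$ and $\Xi^{\mathrm T}\Xi-dI=O_p(d^{1/2})$. Since $\|\Lambda^{-1}T\|\le1$ and $\|\Lambda^{-1}\|\le d^{-1/2}$, it follows that $V_0^{\mathrm T}V_0=I+O_p(d^{-1/2})$. Also,

$$
\Pi Uv_k=V_0(V_0^{\mathrm T}V_0)^{-1}(\nu_k+\Lambda^{-1}\Xi^{\mathrm T}Uv_k).
$$

Because $\|T^{-1}v_k\|^2\le1/n_k$,

$$
\|v_k-\nu_k\|=\|(\Lambda-T)\Lambda^{-1}v_k\|\le d^{1/2}.
$$

The first claim follows with $V=V_0(V_0^{\mathrm T}V_0)^{-1}(I+\Lambda^{-1}\Xi^{\mathrm T}U)$.

The vector $(I-\Pi)Uv_k=-(I-\Pi)\Xi T^{-1}v_k$ has expected squared length at most $d$. Given the training data, it is spherically symmetric in a space of dimension $d-r$. Its image under $Q^{\mathrm T}$ thus has expected squared length at most $md/(d-r)$. $\square$

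A rule can have small error even though two almost coincident hyperplanes pass close to a centre. The next lemma allows for this.

**Lemma 6.** *Consider a sequence of labelled points $z_1,\ldots,z_K\in\mathbb R^m$ and of $m$-directional rules. Let $\epsilon$ be the largest error probability of the rule under the laws $N(z_k,I)$.*

(i) *If $\epsilon\to0$, then $\mathrm{mar}_m(z)\to\infty$.*

(ii) *If $\epsilon\le\exp(-L^2/2)$, where $L\to\infty$ and the points have diameter $O(L)$, then $\liminf\mathrm{mar}_m(z)/L\ge1$.*

*Proof.* For (i), fix $L$ and let $v$ be uniform on the ball of radius $L$ about the origin. The standard Gaussian density is bounded below on this ball. Hence the rule is correct at all the points $z_k+v$ with probability tending to one.

For a small constant $c_1$ depending only on $m$ and $\rho$, there is probability at least $1/2$ that all these points are farther than $c_1L$ from all the hyperplanes. Eventually some $v$ has both properties, and then $\mathrm{mar}_m(z)\ge c_1L$. Since $L$ is arbitrary, (i) follows.

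For (ii), translate $z_1$ to the origin and divide all coordinates by $L$. Normalize the coefficient vector of each factor to have unit length. Every subsequence has a further subsequence along which $K$ and the labels are constant, and the points and factors converge.

For fixed $u<1$, the misclassified part of the ball of radius $u$ about a rescaled point has volume at most

$$
(2\pi/L^2)^{m/2}\exp\{-(1-u^2)L^2/2\}\to0 .
$$

The limiting product therefore has the correct sign almost everywhere in the open unit ball about each limiting point.

Replace pairs of proportional nonconstant factors by constants of the same sign as their product. The remaining hyperplanes are distinct, so the product changes sign across each of them. None of them can then meet any of these balls. The limiting points thus have margin at least one, and continuity of the margin proves (ii). $\square$

*Proof of Theorems* 1(ii) *and* 2(ii). Given an $m$-directional method, choose $Q$ so that its column space contains the $m$ normal vectors. The error of the rule equals that of an $m$-directional rule in $\mathbb R^m$ under the laws $N(z_k,I)$, where $z_k=Q^{\mathrm T}Uv_k$. By Lemma 5 and the properties of the margin,

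$$
\mathrm{mar}_m(z)\le\{1+o_p(1)\}\Gamma+O_p(1),\qquad\mathrm{diam}(z)\le\{1+o_p(1)\}h(R)+O_p(1).
$$

Suppose that $\Gamma$ is bounded. For some constant $C$ and all large $d$, we have $\mathrm{mar}_m(z)\le C$ with probability at least $1/2$. On this event Lemma 6(i) bounds the error below by a positive constant. This proves the first assertion of Theorem 1(ii).

Under the conditions of Theorem 2, $h(R)=O(\Gamma)$. With probability tending to one, $\mathrm{mar}_m(z)\le A^{1/4}\Gamma$ and $\mathrm{diam}(z)\le C\Gamma$. Lemma 6(ii) with $L=A^{1/2}\Gamma$ shows that, for large $d$, the error on this event exceeds $\exp(-A\Gamma^2/2)$. This proves Theorem 2(ii).

It remains to treat arbitrary classifiers when $\Gamma$ is bounded and the configuration is regular. Then $h(R)=O(1)$, so $R^2=O(d^{1/2})$, and Lemma 5 gives $\|\Pi Uv_k\|=O_p(1)$.

Consider testing between two equally likely clusters of opposite classes. By posterior invariance, the Bayes test depends on the new observation $x$ only through $\Pi x$ and $\|(I-\Pi)x\|^2$. Given $U$ and the training data, these two statistics are independent under either cluster. The first is a unit-covariance Gaussian vector in $r$ dimensions with mean $\Pi Uv_k$. The Hellinger affinity of its two possible laws is therefore bounded away from zero in probability.

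The second statistic is chi-squared on $d-r$ degrees of freedom, with noncentrality $\zeta\le R^2$. Its density relative to the central law is nondecreasing and has mean one. Its second moment is

$$
E\exp(\zeta\upsilon)\le\exp[\zeta^2/\{2(d-r)\}]\le C,
$$

where $\upsilon$ is one coordinate of a uniform unit vector in $\mathbb R^{d-r}$. By the Paley–Zygmund inequality, this density is at least $1/2$ on an upper tail of central probability at least $1/(4C)$. Upper tails are nested, so the two chi-squared laws have affinity at least $1/(8C)$.

Affinities multiply over independent components, and the two error probabilities of any test sum to at least half the squared affinity. The Bayes risk is therefore bounded away from zero. $\square$

### A·5. Remaining proofs

*Proof of Proposition* 2. Take $\sigma=1$ and $\bar\mu=0$. In probability, $X^{\mathrm T}X/d\to I$, and $X^{\mathrm T}x/d\to0$ for a new observation $x$ from any cluster.

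For a nonconstant sign vector $s$ with mean $\bar s$, the affine interpolant with smallest $\|w\|$ therefore has

$$
w=d^{-1}\sum_i\{s_i-\bar s+o_p(1)\}x_i,\qquad\beta=\bar s+o_p(1).
$$

Its coefficients sum to zero and, with probability tending to one, have the signs $s_i$. By the Karush–Kuhn–Tucker conditions it is then the hard-margin solution. This holds simultaneously for the finitely many $s$.

Thus $f_1$ interpolates the initial signs $s_i$, the next step interpolates $s_iy_i$, and the iteration stops. If $s_iy_i$ is constant, $f_2$ is constant and later steps only rescale the factors.

At a new observation, the predicted label is therefore the sign of $(\sum_is_i)(\sum_is_iy_i)$ with probability tending to one. Both sums are nonzero because $n$ is odd. This label does not depend on the cluster of the new observation, so it is wrong for one of the classes. $\square$

*Proof of* (6) *and Corollary* 1. The linear margin of a split is half the distance between the two convex hulls. Up to changes of sign and order, four pairs of splits have product equal to the class labels.

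The first pair consists of the class split, at distance $l_0$, and a constant.

The second pair consists of the two splits that put one centre of each class on either side. By convexity and symmetry, each has distance

$$
\min_{0\le u\le1}\{u^2l_+^2+(1-u)^2l_-^2\}^{1/2}=l_+l_-/(l_+^2+l_-^2)^{1/2}.
$$

The third pair isolates each positive centre in turn. The distance from such a centre to the opposite triangle is

$$
\min_{0\le u\le1}\{(1+u)^2l_+^2/4+(1-u)^2l_0^2\}^{1/2}=\psi(l_+,l_0).
$$

The fourth pair does the same for the negative centres. This proves (6).

For $m=2$ we have $\gamma\asymp R\asymp l$, so parts (i) and (ii) follow from (5) and Theorem 1. Under the conditions of part (iii),

$$
S=\mathrm{diag}\{n_+l_+^2/(4n),\ n_-l_-^2/(4n),\ n_+n_-l_0^2/n^2\}
$$

in the given three coordinates. By (4), the shrunken centres form a translate of the same type of configuration, with lengths $L_+$, $L_-$ and $L_0$. $\square$
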